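# ESTIMATING THE DENSITIES OF HIGH-ORDER PRINCIPAL COMPONENT SCORES WHEN EIGENVALUES DECREASE POLYNOMIALLY

Claude

*Autonomous unpublished manuscript*

The density of any fixed principal component score of a random function can be estimated as accurately as if the eigenfunctions were known. We ask how far down the spectrum this remains true. We consider centred random functions with polynomially decreasing eigenvalues and independent, sub-Gaussian scores whose densities have Sobolev smoothness $\beta>1$. Given $n$ curves, the minimax mean integrated squared error for the $j$th density is of exact order $n^{-2\beta/(2\beta+1)}+(j/n)^{2\beta/(\beta+1)}$, uniformly in $j\le n^{1/2-\epsilon}$. No estimator is uniformly consistent once $j$ is of order $n^{1/2}$. The usual kernel estimator is not optimal: when $\beta=2$ it cannot achieve the rate $n^{-4/5}$ beyond $j\asymp n^{3/10}$, although that rate is attainable up to $j\asymp n^{2/5}$. The optimal rate is achieved by a theoretical construction of minimum distance type.

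**1. Introduction.** Delaigle and Hall (2010) built a surrogate for the density of a random function from the densities $f_1,f_2,\ldots$ of its principal component scores. They also argued that the shapes of the individual $f_j$ are informative, and Dai, Müller and Yao (2017) used these densities for classification. The standard estimator is

$$\hat f_j(u)=\frac1{nh}\sum_{i=1}^n W\Big(\frac{\hat X_{[ij]}-u}{h}\Big),\qquad \hat X_{[ij]}=\hat\theta_j^{-1/2}\langle X_{[i]}-\bar X,\hat\psi_j\rangle, \tag{1.1}$$

where $X_{[1]},\ldots,X_{[n]}$ are the data and $(\hat\theta_j,\hat\psi_j)$ is the $j$th eigenpair of their sample covariance. Theorem 3.1 of Delaigle and Hall shows that, for fixed $j$, estimating the eigenpair has no first-order effect. Bongiorno and Goia (2017) obtained a similar conclusion for the joint density of a fixed number of scores.

Applications, however, call for more and more scores as $n$ grows. How many of the densities can be recovered from $n$ curves, and how well? We know of no earlier answer. We give one for polynomially decreasing eigenvalues, such as those in Delaigle and Hall's simulations, under their working assumption of independent scores. We do not treat the exponential decay assumed in their small-ball theorem.

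Growing indices have been studied for eigenfunctions, whose squared error is of order $j^2/n$; see Jirak and Wahl (2023) and, for minimax theory, Yan and Yao (2026). In fixed dimension, Samarov and Tsybakov (2004) showed that an independent component structure permits univariate rates of density estimation. Auddy and Yuan (2025) estimated the mixing directions in growing dimension, assuming components bounded away from normality. We make no such assumption, and the hardest cases turn out to be nearly normal. The effect of estimated proxies on a distribution has also been studied for regression residuals [Efromovich (2005), El Karoui and Purdom (2018)] and for factor models [Chakraborty and Dunson (2026)].

Section 2 states the results and discusses them. Section 3 constructs the optimal estimator, and Section 4 contains the proofs.

## 2. Main results and their implications.

2.1. *Assumptions.* Let $X=\sum_k\theta_k^{1/2}X_k\psi_k$, where $\psi_1,\psi_2,\ldots$ is an unknown orthonormal basis of $L_2(\mathcal I)$ and $\mathcal I$ is a compact interval. Thus $E(X)=0$ is taken as known. Write $f_k$ and $\chi_k$ for the density and characteristic function of $X_k$, and $\phi$ for the standard normal density. Let $\mathcal P$ be the class of laws of $X$ for which

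$$(k/l)^{\alpha_1}\le\theta_l/\theta_k\le(k/l)^{\alpha_2}\quad\text{whenever } l<k; \tag{2.1}$$

$$\text{the } X_k \text{ are independent},\quad EX_k=0,\quad EX_k^2=1,\quad E\exp(X_k^2/\kappa^2)\le2; \tag{2.2}$$

$$\int(1+t^2)^\beta|\chi_k(t)|^2\,dt\le R^2\quad\text{for all } k. \tag{2.3}$$

Here $1<\alpha_1\le\alpha_2$ and $\beta>1$. We take $\kappa\ge2$ and $R^2>\int(1+t^2)^\beta e^{-t^2}dt$, so that normal scores are allowed. Condition (2.1) covers $\theta_k=k^{-\alpha}$ and the eigenvalues of Brownian motion.

The sign of $\psi_j$ is not identifiable, so we use the distance $d(f,g)=\min_\pm\|f-g(\pm\,\cdot)\|_{L_2(\mathbb R)}$. Put

$$\mathcal R(n,j)=\inf_{\tilde f}\ \sup_{P\in\mathcal P}E\,d(\tilde f,f_j)^2,$$

where $\tilde f$ ranges over estimators based on $n$ independent copies of $X$. Fix $\epsilon\in(0,\frac18)$. Throughout, $c$ and $C$ are positive constants depending only on $\alpha_1,\alpha_2,\beta,\kappa,R,\epsilon$, and $n$ is sufficiently large in terms of the same quantities.

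2.2. *Convergence rates.*

THEOREM 2.1. *Uniformly in $1\le j\le n^{1/2-\epsilon}$,*

$$\mathcal R(n,j)\asymp n^{-2\beta/(2\beta+1)}+(j/n)^{2\beta/(\beta+1)}. \tag{2.4}$$

*If $j\ge\epsilon n^{1/2}$ then $\mathcal R(n,j)\ge c$. The lower bounds hold even if the eigenvalues are known, for any sequence satisfying (2.1).*

The first term in (2.4) is the rate for directly observed scores. Within the range of (2.4), it is attainable if and only if $j=O(n^{\beta/(2\beta+1)})$. The kernel estimator loses it earlier.

THEOREM 2.2. *Assume (2.1)–(2.3). Let $f_j$ be a fixed density with nonzero third moment, and let the other scores be normal. Let $n^{1/4+\epsilon}\le j\le n^{1/2-\epsilon}$. For every even kernel $W\in L_1\cap L_2$ and every bandwidth, possibly data-dependent, the estimator (1.1) satisfies*

$$E\,d(\hat f_j,f_j)^2\ge c\,j^4/n^2,$$

*where $c$ and the required size of $n$ may depend also on $f_j$.*

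This bound is of larger order than (2.4) when $j\gg n^{(\beta+1)/(4\beta+2)}$. For $\beta=2$ there are therefore three landmarks. Beyond $j\asymp n^{3/10}$ the kernel estimator is suboptimal. Beyond $j\asymp n^{2/5}$ the optimal rate changes from $n^{-4/5}$ to $(j/n)^{4/3}$. At $j\asymp n^{1/2}$ uniform consistency is lost. The last change is abrupt, since the rate at $j=n^{1/2-\epsilon}$ is still faster than $n^{-2/3}$.

2.3. *Origin of the second term.* The following explanation is heuristic. Put $\gamma=jn^{-1/2}$. The estimated $j$th score contains a nearby score $X_{j\pm k}$ with a coefficient of size $\gamma/k$. This contamination has variance of order $\gamma^2$, which accounts for Theorem 2.2.

Independence helps to remove the contamination, because adding independent noise reduces the modulus of a characteristic function. To see a feature of $f_j$ at frequency $\omega$ we must reduce the noise variance to $\omega^{-2}$. This requires a search over about $\gamma^2\omega^2$ coefficients, at a cost of $\gamma^2\omega^2/n$ in squared error. Balancing that cost against the squared bias $\omega^{-2\beta}$ gives $(j/n)^{2\beta/(\beta+1)}$.

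The estimator below uses the constants defining $\mathcal P$, and we do not claim that it can be computed efficiently. We also leave open the transition in which $j=n^{1/2-o(1)}$ and $j=o(n^{1/2})$.

## 3. Construction of an optimal estimator.

3.1. *A confidence set for the eigenfunction.* Assume $j\le n^{1/2-\epsilon}$, and define

$$\gamma=jn^{-1/2},\qquad L=(\log n)^2,\qquad \omega=\min\{n^{1/(2\beta+1)},(n/j)^{1/(\beta+1)}\},\qquad\delta=\omega^{-\beta}.$$

Then $\delta^2$ has the order of (2.4), and

$$\omega/n\le\delta^2,\qquad \gamma\omega n^{-1/2}\le\delta. \tag{3.1}$$

Let $\tilde K=N^{-1}\sum_{i\le N}X_{[i]}\otimes X_{[i]}$, where $N=\lfloor n/2\rfloor$. Denote its eigenpairs by $(\tilde\theta_k,\tilde\psi_k)$, with the $\tilde\psi_k$ completed to a basis. Rescale all the data so that $\tilde\theta_j=1$. Scaling preserves both $\mathcal P$ and $f_j$. Hence, conditional on the first $N$ curves, the remaining curves are a sample from a member of $\mathcal P$, which we call the true law.

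Write $w_k=\langle w,\tilde\psi_k\rangle$ and $|w|_*^2=\sum_k(1+\tilde\theta_k)w_k^2$. Let $\mathcal W$ consist of the functions $w$ for which $\|w\|=1$, $w_j\ge0$ and

$$\sum_{k:\,|k-j|\ge m}(1+\tilde\theta_k)w_k^2\le C_1\gamma^2\,\frac{m+L}{m^2},\qquad 1\le m\le j. \tag{3.2}$$

Put $r_0^2=(j+L)/n$.

LEMMA 3.1. *In the norm $|\cdot|_*$, the squared diameter of $\mathcal W$ is at most $n^{-\epsilon}$. For $r\ge Cr_0$ there is an $r$-net $\mathcal N(r)\subseteq\mathcal W$ with $\log|\mathcal N(r)|\le C(\gamma^2r^{-2}+L\log n)$.*

3.2. *Definition of the estimator.* Let $\nu=\min(\epsilon,1/\beta)/50$ and $T_0=n^\nu$. Let $\mathcal T$ be the set of numbers $T=2^iT_0\le\omega$ with $i\ge0$. For $T\in\mathcal T$, let $\ell=\ell(T)$ be the least integer with $4^{-\ell}\le(T/\omega)^{\beta+1}$, and put

$$r_T=2^{-\ell}/T,\qquad\delta_T=\delta\,(T/\omega)^{1/2}.$$

Since $r_T^2\ge T_0^{\beta-1}j/(4n)$ and $\beta>1$, we have $r_T/r_0\to\infty$ uniformly.

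For $Q\in\mathcal P$ let $K^Q,\theta_k^Q,\psi_k^Q,f_k^Q$ denote its parameters, and let $\Psi_Q(\xi)=E_Qe^{i\langle X,\xi\rangle}$. Let $\hat\Psi$ be the empirical version computed from the last $n-N$ curves. Call $Q$ *compatible* if, for a suitable sign of $\psi_j^Q$,

$$\psi_j^Q\in\mathcal W,\qquad\tfrac12\le\theta_j^Q\le2,\qquad\pm(K^Q-\tilde K)\le(\tilde K+I)/\log n; \tag{3.3}$$

$$|(\hat\Psi-\Psi_Q)(xw+yw')|\le C_2T_0n^{-1/2}\quad\text{for } w,w'\in\mathcal W,\ |x|,|y|\le T_0; \tag{3.4}$$

$$\int_{-4T}^{4T}|(\hat\Psi-\Psi_Q)(tw)|^2\,dt\le C_2^2\delta_T^2\quad\text{for } T\in\mathcal T,\ w\in\mathcal N(r_T). \tag{3.5}$$

Take $\tilde f_j=f_j^Q$ for any compatible $Q$, and $\tilde f_j=0$ if there is none. The choice can be made universally measurable by von Neumann's selection theorem.

3.3. *Theoretical properties.* We say that an event has *high probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $j$ and $\mathcal P$.

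THEOREM 3.1. *For sufficiently large $C_1$, and then $C_2$, the true law is compatible with high probability.*

THEOREM 3.2. *Any two compatible laws $P$ and $Q$ satisfy $d(f_j^P,f_j^Q)\le C\delta$.*

By (2.3) the loss of $\tilde f_j$ is bounded, so these theorems give the upper bound in (2.4).

Theorem 3.2 is a quantitative relative of the Darmois–Skitovich theorem [see Kagan, Linnik and Rao (1973)]. The directions $\psi_j^P$ and $\psi_j^Q$ can differ when the scores are nearly normal, but then the difference has little effect on the density. At low frequencies we use the classical device of differentiating the logarithm of a characteristic function twice, as Yeredor (2000) did for source separation.

## 4. Technical arguments.

4.1. *Preliminary bounds.* By (2.3), $\|f_k\|_\infty+\|f_k'\|_2\le C$. The inequality $f_k(x)^2\le2\|f_k'\|_2(\int_x^\infty f_k^2)^{1/2}$, its mirror image and (2.2) then give

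$$(1+x^2)f_k(x)\le C. \tag{4.1}$$

If a linear combination of scores has variance $s$ and characteristic function $\eta$, then

$$|1-\eta(t)|\le2\min(1,st^2),\qquad|\eta(t)|\le1-c\min(1,st^2). \tag{4.2}$$

The first bound follows from Taylor's formula. For the second, write $1-|\chi_k(t)|^2=E(1-\cos tY)$, where $Y$ is the difference of two independent copies of $X_k$. The variable $Y$ has a bounded density, and $P(|Y|\le2)\ge\frac12$. For small $b$, the set of $y\in[-2,2]$ with $ty$ within $b\min(1,|t|)$ of $2\pi\mathbb Z$ has measure at most $Cb$. Hence $|\chi_k(t)|\le\exp\{-c\min(1,t^2)\}$. Multiplying these bounds proves (4.2).

Let $\chi$ be the characteristic function of $\theta^{1/2}X_k$, where $\frac12\le\theta\le2$. There is a function $\Omega\ge0$, supported on $[-1,1]$, such that

$$|\chi'|\le\Omega*|\chi|+n^{-5},\qquad\int\Omega\le CT_0. \tag{4.3}$$

To see this, take a Schwartz function $\zeta$ equal to $x$ on $[-1,1]$. In the Fourier integral for $\chi'$, replace the factor $x$ by $T_0\zeta(x/T_0)$. By (2.2) the error is smaller than any power of $n$. The new integral is, up to a constant, the convolution of $\chi$ with $T_0^2\hat\zeta(T_0\,\cdot)$. The mass of that function outside $[-1,1]$ is also smaller than any power of $n$.

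Finally, suppose $\hat\Psi$ is computed from $N'$ curves, and put $G=N'^{-1/2}\sum_i\sigma_iX_{[i]}$ with independent random signs $\sigma_i$. Symmetrisation and the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12], applied to $\sin$ and $\cos-1$, give for any set $\mathcal V$

$$E\sup_{\mathcal V}|\hat\Psi-\Psi|\le CN'^{-1/2}E\sup_{\xi\in\mathcal V}|\langle G,\xi\rangle|. \tag{4.4}$$

4.2. *Proof of Lemma 3.1.* Use the coordinates $y_k=(1+\tilde\theta_k)^{1/2}w_k$, $k\ne j$. By (3.2), $\|y\|^2\le2C_1\gamma^2L=o(n^{-\epsilon})$. Since $w_j=(1-\sum_{k\ne j}w_k^2)^{1/2}$, we have $|w-w'|_*\le2\|y-y'\|$. This proves the diameter bound.

Let $\bar m=\lceil C\gamma^2r^{-2}+L\rceil$ and $m=\min(j,\bar m)$. For large $C$, the coordinates with $|k-j|\ge m$ have norm at most $r/8$. Divide the others into blocks $q\le|k-j|<2q$, where $q<m$ is a power of two. Block $q$ has dimension at most $2q$ and squared radius at most $C_1\gamma^2(q+L)/q^2$. Cover it with squared accuracy $r^2q/(128m)$.

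By comparison of volumes, the logarithm of the covering number is at most $Cq\log(C\bar m/q)$ if $q\ge L$, and at most $Cq\log n$ otherwise. These bounds sum to at most $C(\bar m+L\log n)$. The product covering has radius at most $r/4$ in the $y$ coordinates. Choosing one point of $\mathcal W$ from each nonempty cell gives the net.

4.3. *Proof of Theorem 3.1.*

*Step 1: Condition (3.3).* In this step only, scale so that the true eigenvalue $\theta_j$ equals 1. We use weighted perturbation bounds in the spirit of Jirak and Wahl (2023). Put $z_m=1+im/j$ for $1\le m\le j$. By (2.1), $|\theta_k-1|\ge\frac12\min(1,|k-j|/j)$. Splitting sums at $j/2$ and $2j$ gives

$$\sum_k\frac{\theta_k}{|\theta_k-z_1|}\le Cj\log(2j),\qquad\sum_k\frac{\theta_k}{|\theta_k-z_m|^2}\le\frac{Cj^2}m,\qquad\sum_k\frac{\theta_k}{\theta_k+1}\le Cj. \tag{4.5}$$

Each term of the middle sum is at most $Cj^2/m^2$.

Let $K$ be the true covariance, $\Delta=\tilde K-K$ and $D_m=|K-z_m|^{-1/2}$. The variables $e_{kl}=(\theta_k\theta_l)^{-1/2}\langle\psi_k,\Delta\psi_l\rangle$ satisfy $E|e_{kl}|^p\le C_pn^{-p/2}$ for every $p$. By (4.5) and the inequalities of Minkowski and Markov, with high probability

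$$\|D_1\Delta D_1\|_{\rm HS}\le\rho\equiv n^{-\epsilon/2},\qquad\|D_1\Delta\psi_l\|^2\le n^{\epsilon/2}j/n\quad(l=j,j+1). \tag{4.6}$$

The same bounds then hold for every $D_m$.

The first bound gives $\pm\Delta\le\rho|K-z_1|\le2\rho(K+I)$. The functions $x\mapsto x\pm\rho|x-z_1|$ are increasing, so the min–max principle yields $|\tilde\theta_k-\theta_k|\le\rho|\theta_k-z_1|$. In particular,

$$|\tilde\theta_j-1|\le\rho/j,\qquad|\tilde\theta_k-1|\ge cm/j\quad\text{if }|k-j|\ge m. \tag{4.7}$$

After rescaling by $\tilde\theta_j$, these bounds give the last two parts of (3.3).

With high probability the $j$th scores have sum of squares at most $2N$. Conditional on such scores, the variables $N^{1/2}e_{kj}$, $k\ne j$, are independent and uniformly sub-Gaussian. Also $ne_{jj}^2\le L$ with high probability. For fixed weights $b_k\ge0$, Bernstein's inequality therefore gives, with high probability,

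$$\sum_kb_ke_{kj}^2\le Cn^{-1}\Big(\sum_kb_k+L\sup_kb_k\Big).$$

By (4.5), it follows that for all $m\le j$,

$$\|(K-z_m)^{-1}\Delta\psi_j\|^2\le C\gamma^2\frac{m+L}{m^2},\qquad\|(K+I)^{-1/2}\Delta\psi_j\|^2\le Cr_0^2. \tag{4.8}$$

The operator $D_m(K-z_m)D_m$ is unitary. A Neumann series thus gives

$$(\tilde K-z_m)^{-1}-(K-z_m)^{-1}=D_mBD_m,\qquad\|B\|\le2\rho.$$

Applied to $\Delta\psi_j$, this difference has squared norm at most $4\rho^2(j/m)n^{\epsilon/2}j/n\le\gamma^2/m$. Moreover $(\tilde K+I)^{-1}\le2(K+I)^{-1}$. Hence (4.8) holds with $\tilde K$ in place of $K$.

Now $\Delta\psi_j=(\tilde K-I)\psi_j$. Take $w=\psi_j$ and expand in the basis $\tilde\psi_k$. Together with (4.7), the two bounds give

$$\sum_{|k-j|\ge m}w_k^2\le C\gamma^2\frac{m+L}{m^2},\qquad\sum_{k:\,\tilde\theta_k\ge2}\tilde\theta_kw_k^2\le Cr_0^2.$$

Since $r_0^2\le\gamma^2(m+L)/m^2$, this proves (3.2).

*Step 2: Condition (3.4).* Return to the scaling $\tilde\theta_j=1$, and condition on a first subsample for which (3.3) holds. Put $G_k=(1+\tilde\theta_k)^{-1/2}\langle G,\tilde\psi_k\rangle$. Then $EG_k^2\le2$ and

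$$\sum_kEG_k^2=\operatorname{tr}\{K(\tilde K+I)^{-1}\}\le2\operatorname{tr}\{K(K+I)^{-1}\}\le Cj.$$

Apply (3.2) and the Cauchy–Schwarz inequality to each dyadic block of indices with $0<|k-j|<j$, and once to the indices $k\ge2j$. This gives

$$E\sup_{w\in\mathcal W}|\langle G,w\rangle|\le2+C\gamma L^{1/2}\log n\le C.$$

By (4.4), the supremum in (3.4) has expectation at most $CT_0n^{-1/2}$. By the bounded differences inequality, it exceeds its expectation by $T_0n^{-1/2}$ with probability at most $\exp(-cT_0^2)$.

*Step 3: Condition (3.5).* We use Talagrand's inequality in the following form [see Bousquet (2002)]. Let $\bar Y$ be the average of $N'$ independent copies of a centred, Hilbert-valued $Y$. Suppose $\|Y\|\le b$, and $E|\langle Y,g\rangle|^2\le s^2$ for all unit $g$. Then, with probability at least $1-e^{-x}$,

$$\|\bar Y\|\le C\{(E\|Y\|^2/N')^{1/2}+s(x/N')^{1/2}+bx/N'\}.$$

Fix $T$, and regard $Y_w(t)=e^{it\langle X,w\rangle}-\Psi(tw)$ as an element of $L_2[-4T,4T]$. Its norm is at most $CT^{1/2}$. For unit $g$, the variable $\langle Y_w,g\rangle$ is the centred version of $H(\langle X,w\rangle)$, where $\|H\|_2\le C$ and $\|H'\|_2\le CT$ by Plancherel's theorem. For $w$ in the convex hull of $\mathcal W$, the coefficient of $X_j$ in $\langle X,w\rangle$ exceeds $\frac12$. So $\langle X,w\rangle$ has a bounded density, and $s\le C$ for $Y_w$.

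For an increment, put $w^{(u)}=w'+u(w-w')$. Then

$$E|H(\langle X,w\rangle)-H(\langle X,w'\rangle)|^2\le\int_0^1E\{|H'(\langle X,w^{(u)}\rangle)|^2\langle X,w-w'\rangle^2\}\,du\le CT^2|w-w'|_*^2.$$

The last inequality follows by integrating first over $X_j$ and using (4.1). Also $E\|Y_w-Y_{w'}\|^2\le CT^3|w-w'|_*^2$.

For $1\le i\le\ell$, link each point of $\mathcal N(2^{-i}/T)$ to a nearest point of $\mathcal N(2^{1-i}/T)$. For $0\le i\le\ell$, level $i$ has at most $e^{h_i}$ points, where $h_i=C(4^i\gamma^2T^2+L\log n)$. Apply Talagrand's inequality with $x=2h_i$ to all links and all points of level 0. With high probability,

$$\begin{aligned}\max_{w\in\mathcal N(r_T)}\|\bar Y_w\|&\le C\sum_{i=0}^\ell\Big\{2^{-i}\Big(\frac{T+h_i}n\Big)^{1/2}+\frac{T^{1/2}h_i}n\Big\}\\&\le C\Big\{\Big(\frac Tn\Big)^{1/2}+\frac{(\ell+1)\gamma T}{n^{1/2}}+\frac{4^\ell\gamma^2T^{5/2}}n\Big\}.\end{aligned}$$

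By (3.1), the three terms are at most $\delta_T$, $C\delta(T/\omega)\log(2\omega/T)$ and $4\delta\omega^{-1}T^{3/2-\beta}$. Each is $O(\delta_T)$. A union bound over $\mathcal T$ completes the proof.

4.4. *Proof of Theorem 3.2.* Put $u=\psi_j^P$ and $v=\psi_j^Q$. Let $\chi_P(t)=\Psi_P(tu)$ and $\chi_Q(t)=\Psi_Q(tv)$. We show that $\|\chi_P-\chi_Q\|_2\le C\delta$. By (2.3) and Hermitian symmetry, only $0\le t\le\omega$ needs attention.

*Step 1: Frequencies below $T_0$.* Let $a=\langle u,v\rangle$. By independence,

$$\Psi_P(xu+yv)=\chi_P(x+ay)\eta_P(y),\qquad\Psi_Q(xu+yv)=\chi_Q(y+ax)\eta_Q(x). \tag{4.9}$$

Here $\eta_P$ is the characteristic function of $\langle X,v-au\rangle$ under $P$, and $\eta_Q$ is that of $\langle X,u-av\rangle$ under $Q$. By Lemma 3.1, $1-a\le n^{-\epsilon}$, and both $\eta_P$ and $\eta_Q$ equal $1+o(1)$ on $[-T_0,T_0]$.

By (3.4), the two functions in (4.9) differ by $O(n^{\nu-1/2})$ on $[-T_0,T_0]^2$. Their derivatives of any fixed order $p$ are bounded. The Landau–Kolmogorov interpolation inequality bounds the first and second derivatives of the difference by $C_pn^{(\nu-1/2)(1-2/p)}$. For large $p$ this is $O(\delta_*)$, where $\delta_*=n^{2\nu-1/2}$.

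The mixed derivative at the origin gives

$$\theta_j^P-\theta_j^Q=O(\delta_*). \tag{4.10}$$

On the line $x+ay=0$ both functions are close to 1. There the second derivatives of their logarithms also differ by $O(\delta_*)$. Applying $\partial_x^2-a\,\partial_x\partial_y$ to the logarithms, we obtain

$$(\log\eta_Q)''(x)=-(1-a^2)\theta_j^P+O(\delta_*),\qquad|x|\le aT_0.$$

The same holds with $P$ and $Q$ exchanged. Both logarithms vanish at 0, as do their first derivatives. Hence $|\eta_P-\eta_Q|\le CT_0^2\delta_*$ on that interval. Taking $x=y$ in (4.9) now gives

$$\|\chi_P-\chi_Q\|_{L_2[0,T_0]}\le CT_0^{5/2}\delta_*\le C\delta. \tag{4.11}$$

*Step 2: The effect of a wrong direction.* Let $w\in\mathcal W$, $e=w-v$ and $a_w=\langle w,v\rangle$. Then

$$\Psi_Q(tw)=\chi_Q(a_wt)\eta(t),\qquad0\le1-a_w\le\tfrac12|e|_*^2,$$

where $\eta$ is the characteristic function of a combination of scores with variance $s=\langle e,K^Qe\rangle-(1-a_w)^2\theta_j^Q$.

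Conditions (2.1) and (3.3) imply $\tilde\theta_{2j}\ge c$. By (3.2) with $m=j$, it follows that $\langle e,\tilde Ke\rangle\ge c|e|_*^2-Cr_0^2$. Using (3.3) again,

$$c|e|_*^2-Cr_0^2\le s\le C|e|_*^2. \tag{4.12}$$

Fix $T\in\mathcal T$, and write $\|\cdot\|_{(k)}$ for the $L_2$ norm on $[2^{1-k}T,(k+1)T]$. For $k\le3$ we claim that

$$\|\Psi_Q(\cdot\,w)-\chi_Q\|_{(k)}\le C\min(1,T^2|w-v|_*^2)\,\|\chi_Q\|_{(k+1)}+n^{-2}. \tag{4.13}$$

The term $\chi_Q(a_wt)\{\eta(t)-1\}$ obeys this bound by (4.2). The term $\chi_Q(a_wt)-\chi_Q(t)$ has norm at most $C\|\chi_Q\|_{(k+1)}$. By (4.3) its norm is also at most $C(1-a_w)TT_0\|\chi_Q\|_{(k+1)}+n^{-2}$. Since $T_0\le T$, (4.13) follows. The same statements hold for $P$.

*Step 3: Frequencies between $T$ and $2T$.* Choose $w,w'\in\mathcal N(r_T)$ within distance $r_T$ of $u$ and $v$, respectively. By (2.3), $\|\chi_P\|_{(4)}+\|\chi_Q\|_{(4)}\le CT^{-\beta}$. Also $T^{2-\beta}r_T^2\le\delta_T$. Hence (3.5) and (4.13) give

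$$\|\chi_P-\Psi_Q(\cdot\,w)\|_{(3)}+\|\chi_Q-\Psi_P(\cdot\,w')\|_{(3)}\le C\delta_T. \tag{4.14}$$

Let $\vartheta=|u-v|_*$. If $\vartheta\le2r_T$, then (4.13) and (4.14) give directly

$$\|\chi_P-\chi_Q\|_{(1)}\le C\delta_T. \tag{4.15}$$

Suppose instead that $\vartheta>2r_T$. Then $|w-v|_*$ and $|w'-u|_*$ lie between $\vartheta/2$ and $3\vartheta/2$. Put $\mu=\min(1,T^2\vartheta^2)$, $b=1-2\vartheta^2$ and

$$S(t)=\|\chi_P\|_{L_2[t,3T]}+\|\chi_Q\|_{L_2[t,3T]}.$$

By (4.2) and (4.12), $|\Psi_Q(tw)|\le(1-c\mu)|\chi_Q(a_wt)|$ for $t\ge T/4$, and $b\le a_w\le1$. The analogous bounds hold for $\Psi_P(tw')$. Thus (4.14) implies

$$S(t)\le C\delta_T+(1-c\mu)b^{-1/2}S(bt),\qquad T/4\le t\le T/2.$$

Since $\vartheta^2/\mu=\max(\vartheta^2,T^{-2})\le n^{-2\nu}$, the coefficient of $S(bt)$ is at most $1-c\mu/2$. Start from $t=T/2$ and iterate $\lfloor1/(4\vartheta^2)\rfloor$ times, which keeps the argument at least $T/4$. As $S$ is bounded,

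$$S(T/2)\le C\delta_T/\mu+C\exp(-cn^{2\nu}).$$

Therefore $\mu\|\chi_Q\|_{(2)}\le C\delta_T$. Now (4.13) with $k=1$ and (4.14) give (4.15) in this case too.

*Step 4: Conclusion.* Since $\sum_{T\in\mathcal T}\delta_T^2\le2\delta^2$, results (4.11) and (4.15) yield $\|\chi_P-\chi_Q\|_2\le C\delta$. It remains to standardise the variances. A score density $f$ satisfies, for $b$ near 1,

$$\|f-bf(b\,\cdot)\|_2\le C(|b-1|\log n+n^{-1}).$$

To see this, use $\|f'\|_2\le C$ on $|x|\le\log n$, and use boundedness and (2.2) elsewhere. By (4.10), standardising therefore adds only $O(\delta_*\log n)=O(\delta)$.

4.5. *Proof of the lower bounds in Theorem 2.1.* Fix a sequence satisfying (2.1), scaled so that $\theta_j=1$, and fix an orthonormal basis $(\psi_k)$. All scores not mentioned are normal. Put

$$g_M(x)=\sin(Mx)-Me^{(1-M^2)/2}\sin x.$$

This function is odd, and $\int xg_M\phi=0$. So if $g$ is a combination of such functions with $|g|\le1$, then $\phi(1+g)$ is a density satisfying (2.2).

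*Step 1: The first term of (2.4).* Let $M=\lceil n^{1/(2\beta+1)}\rceil$ and $\tau=c_0M^{-\beta}$. For $\sigma\in\{0,1\}^M$ take

$$f_j=\phi\Big(1+\tau M^{-1/2}\sum_{k=1}^M\sigma_kg_{M+k}\Big).$$

The Fourier transform of the perturbation is $O(\tau M^{-1/2})$ and has Gaussian decay beyond $|t|=2M$. Thus (2.3) holds for small $c_0$. Each sample law has Kullback–Leibler divergence at most $Cn\tau^2\le Cc_0^2M$ from the law with $\sigma=0$.

Restricting integrals to $[-\pi,\pi]$ shows that two of these densities satisfy $d^2\ge c\tau^2|\sigma-\sigma'|^2/M$. Reflection causes no difficulty, because $|\sigma+\sigma'|\ge|\sigma-\sigma'|$. The Varshamov–Gilbert bound and Fano's lemma [Tsybakov (2009), Chapter 2] give $\mathcal R(n,j)\ge c\tau^2$.

*Step 2: The case $j\ge\epsilon n^{1/2}$.* Fix $f=\phi(1+c_0g_2)$ with $c_0$ small. Give the directions $\psi_j$ and $\psi_{j+1}$ the standardised densities $f$ and $\phi$. Let their variances be $(\theta_j,\theta_{j+1})$ under one law and $(\theta_{j+1},\theta_j)$ under another. The $j$th score density is then $f$ or $\phi$, respectively.

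Both densities have finite Fisher information for scale, so the squared Hellinger distance between the laws is at most $C/j^2$. The affinity of the sample laws is at least $(1-C/j^2)^n\ge c$. Le Cam's two-point argument gives $\mathcal R(n,j)\ge c$.

*Step 3: A conditional bound.* The next lemma rests on a density comparison of the kind used by Diaconis, Eaton and Lauritzen (1992).

LEMMA 4.1. *Let $g$ be odd with $\|g\|_\infty\le1/16$, and put $F(U)=\prod_{i\le n}\{1+g(U_i)\}$. Let $U,U'\in\mathbb R^n$ have a fixed Gram matrix $n\Gamma$, and a joint law invariant under simultaneous orthogonal transformations. If $(Z,Z')\sim N(0,\Gamma)$, then*

$$E\{F(U)F(U')\}\le1+C\exp[nE\{g(Z)g(Z')\}].$$

PROOF. Write $(U,U')=H\Gamma^{1/2}$, where $H$ is an $n\times2$ standard normal matrix conditioned on $H^{\mathsf T}H=nI$. The $2\times2$ Wishart density with $p$ degrees of freedom is

$$\pi_p(S)=\frac{(\det S)^{(p-3)/2}e^{-\operatorname{tr}S/2}}{4\pi\,(p-2)!}.$$

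By Stirling's formula, $\sup\pi_p\asymp p^{-3/2}$ and $\pi_n(nI)\asymp n^{-3/2}$. The first $k$ rows of $H$ have density $\pi_{n-k}(nI-x^{\mathsf T}x)/\pi_n(nI)$ relative to the normal law. This is at most $C$ when $k\le n/2$.

Write $\{1+g(U_i)\}\{1+g(U_i')\}=(1-\|g\|_\infty)^2+V_i$, where $0\le V_i\le\frac14$, and expand the product over $i$. All terms are nonnegative. Those with at most $n/2$ factors $V_i$ contribute at most $C[1+E\{g(Z)g(Z')\}]^n$, by the density bound and the oddness of $g$. The others contribute at most $2^n4^{-n/2}=1$. $\square$

*Step 4: The second term of (2.4).* We may assume $n^{\beta/(2\beta+1)}\le j\le n^{1/2-\epsilon}$. We hide a perturbation of the normal law in a random direction, as in Diakonikolas, Kane and Stewart (2017). Here the covariance also changes with the direction, so we randomise the direction under both hypotheses.

Let $M=(n/j)^{1/(\beta+1)}$, so that $\gamma^2M^2=nM^{-2\beta}$. Let $m$ be the power of two with $m\le\gamma^2M^2<2m$. Then $m\ge\frac12n^{1/(2\beta+1)}$ and $m=o(j)$. For each power of two $q\in[m/L,m]$, let $\mathcal B_q=\{j+q,\ldots,j+2q-1\}$. We work in the span of $\psi_j$ and the $\psi_k$ with indices in these blocks. The other coordinates have the same law under all hypotheses.

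Let $w=\sum_kw_k\psi_k$, where $w_k=\pm c_1\gamma/q$ for $k\in\mathcal B_q$, with independent uniform signs and $c_1\le1$. Then $\|w\|^2\le4L/M^2$. With $a=(1-\|w\|^2)^{1/2}$, define an orthogonal map by

$$O_w\psi_j=a\psi_j+w,\qquad O_w\psi_k=\psi_k-w_k\Big(\psi_j+\frac w{1+a}\Big).$$

Use the eigenfunctions $O_w\psi_k$. Let $\bar P_0$ be the law of the sample, averaged over $w$, when $f_j=\phi$. Let $\bar P_1$ be the corresponding law when $f_j=\phi(1+g)$, where $g=\tau g_M$ and $\tau=c_2M^{-\beta}$. For small $c_2$, (2.3) holds, and the two densities are at distance at least $c\tau$.

Put $\Xi=\int(d\bar P_1/d\bar P_0)^2\,d\bar P_0$. The overlap $\int\min(d\bar P_0,d\bar P_1)$ is at least $1/(2\Xi)$. By Le Cam's argument it therefore suffices to prove $\Xi\le C$.

Generate $w$ and the data under the first hypothesis, and draw $w'$ independently from the posterior law of $w$. Then

$$\Xi=E\{F(U)F(U')\},\qquad U_i=\langle X_{[i]},O_w\psi_j\rangle,\quad U_i'=\langle X_{[i]},O_{w'}\psi_j\rangle.$$

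Given $w$, the data matrix $\mathbf X$ is Gaussian, and the posterior depends only on $\mathbf X^{\mathsf T}\mathbf X$. So Lemma 4.1 applies conditionally on $(w,w',\mathbf X^{\mathsf T}\mathbf X)$. We have

$$E\{\sin(MZ)\sin(MZ')\}\le\tfrac12\exp\{-\tfrac12M^2\operatorname{var}(Z-Z')\},$$

and the second term of $g_M$ is smaller than any power of $n$.

The dimension is $o(n)$ and the covariance is bounded below. Hence $\mathbf X^{\mathsf T}\mathbf X\ge cnI$ except with probability $e^{-cn}$. On this event, $|U-U'|^2/n\ge2c_3\|w-w'\|^2$ for a constant $c_3>0$. Since $n\tau^2=o(n)$, we obtain

$$\Xi\le C+CE(e^{Y}),\qquad Y=2c_2^2\,m\exp(-c_3M^2\|w-w'\|^2). \tag{4.16}$$

Let $A_q$ be the event that $w$ and $w'$ differ in at most $q/4$ coordinates of $\mathcal B_q$. We claim that, for small $c_1$,

$$P(A_q)\le e^{-q/20}. \tag{4.17}$$

Let $w^0$ be $w$ with block $\mathcal B_q$ set to zero. Suppose the data were generated from $w^0$, and $w'$ from the data by the same rule as before. Then the signs of $w$ in $\mathcal B_q$ would be independent of $w'$. By Hoeffding's inequality, $A_q$ would have probability at most $e^{-q/8}$.

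To compare the two experiments, put $\Lambda=\operatorname{diag}(1-\theta_k)$. The covariance is $K_w=I-O_w\Lambda O_w^{\mathsf T}$, and

$$O_w\Lambda=\Lambda-\Big(\psi_j+\frac w{1+a}\Big)(\Lambda w)^{\mathsf T}.$$

Since $0\le1-\theta_k\le Cq/j$ on $\mathcal B_q$,

$$\begin{aligned}\|K_w-K_{w^0}\|_{\rm HS}^2&\le C\|\Lambda(w-w^0)\|^2+C\|w\|^2\|\Lambda w\|^2\\&\le Cc_1^2\Big(\frac qn+\frac L{M^2}\,\frac mn\Big)\le\frac{Cc_1^2q}n.\end{aligned}$$

The Gaussian likelihood ratio between the experiments therefore has second moment at most $\exp(Cc_1^2q)$. The Cauchy–Schwarz inequality gives (4.17).

If $A_q$ fails, then $\|w-w'\|^2\ge c_1^2\gamma^2/q$. With $c_4=c_3c_1^2$ and $c_2$ small enough, it follows that

$$Y\le2c_2^2\,m\,e^{-c_4m/q}\le q/80.$$

For the smallest block, $m/q\ge L/2$, so the middle expression is $o(1)$. We may also assume $2c_2^2\le1/40$, so that $Y\le m/40$ always.

Now split according to the smallest $q$ for which $A_q$ fails. Unless this is the smallest block, $A_{q/2}$ holds. If there is no such $q$, then $A_m$ holds. By (4.17),

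$$E(e^Y)\le e^{o(1)}+\sum_qe^{-q/40+q/80}+e^{-m/20+m/40}\le C.$$

Hence $\Xi\le C$ by (4.16), and $\mathcal R(n,j)\ge c(j/n)^{2\beta/(\beta+1)}$.

4.6. *Proof of Theorem 2.2.* Scale so that $\theta_j=1$. Let $\Delta$ now be the error of the centred covariance estimator based on all $n$ curves, and put $D=D_1$. The moment bounds on the $e_{kl}$ are unchanged, so (4.6) and (4.7) still hold.

Write $\hat\psi_j=y_j\psi_j+y$, where $y=\sum_{k\ne j}y_k\psi_k$ and $y_j\ge0$. The eigenvalue equation reads

$$(\hat\theta_j-\theta_k)y_k=\langle\psi_k,\Delta\hat\psi_j\rangle. \tag{4.18}$$

For $k\ne j$ we have $|\hat\theta_j-\theta_k|\ge c|\theta_k-z_1|$. Hence $c\|D^{-1}y\|\le\|D\Delta\psi_j\|+\rho\|D^{-1}y\|$, and so $\|D^{-1}y\|^2\le Cn^{\epsilon/2}j/n$. Consequently $\langle y,(K+I)y\rangle=o_p(1)$, and $\langle\psi_l,\Delta y\rangle=o_p(n^{-1/2})$ for $l=j,j+1$.

Taking $k=j$ and $k=j+1$ in (4.18), we find that

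$$\hat\theta_j=1+O_p(n^{-1/2}),\qquad|y_{j+1}|\ge cj\{|e_{j,j+1}|-o_p(n^{-1/2})\}.$$

The variable $n^{1/2}e_{j,j+1}$ is asymptotically standard normal. Also $1-y_j\ge y_{j+1}^2/2$ and $j^2/n\gg n^{-1/2}$. Thus $a\equiv y_j\hat\theta_j^{-1/2}$ tends to 1 in probability, while

$$P(1-a\ge cj^2/n)\ge\tfrac14. \tag{4.19}$$

Apply (4.4) to

$$\mathcal V=\{b\psi_j+x:\ |b|\le2,\ \|D^{-1}x\|^2\le Cn^{\epsilon/2}j/n\}.$$

By (4.5), $E\|DG\|^2\le Cj\log n$, so $E\sup_{\mathcal V}|\langle G,\xi\rangle|\le C$. The same bound holds with $n^{1/2}\bar X$ in place of $G$. Therefore the empirical characteristic function of the $\hat X_{[ij]}$ satisfies, uniformly in $|t|\le1$,

$$\hat\chi(t)=\chi_j(at)e^{-st^2/2}+O_p(n^{-1/2}),\qquad0\le s=o_p(1).$$

Since $W$ is even, the Fourier transform of $\hat f_j$ at $t$ is a real multiple of $\hat\chi(t)$, whatever the bandwidth.

Let $\varphi=\arg\chi_j$. Because the third moment is nonzero, there is a compact interval $J\subset(0,1)$ near which $|\chi_j|\ge\frac12$, $0<|\varphi|<\pi/8$ and $\varphi'\ne0$. For $t\in J$, every real multiple of $\hat\chi(t)$ is at distance at least

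$$\tfrac12|\sin\{\varphi(t)-\varphi(at)+O_p(n^{-1/2})\}|\ge c|1-a|-O_p(n^{-1/2})$$

from $\chi_j(t)$. Its distance from $\overline{\chi_j(t)}$ is at least $c-o_p(1)$. Plancherel's theorem and (4.19) complete the proof.
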